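# Sublogarithmic average distortion and list distortion into pentagonal metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric is pentagonal exactly when each of its five-point subspaces embeds isometrically into $\ell_1$. We show that every $n$-point metric has a nonexpanding embedding into a pentagonal metric with average distortion $O(\log n/(\log\log n)^{1/200})$. For $\ell_1$ and for metrics of negative type, $\log n$ is optimal. The result follows from a worst-case theorem: the same bound holds at every point and every scale, provided that the image of a point need only locate it within a list of $n^{o(1)}$ small sets. We do not obtain lists of size one, which would be a bi-Lipschitz embedding. The main tool is a conservation law for mutual information along random chains that satisfy a Poincaré inequality.

**Key words.** metric embeddings, pentagonal inequality, metric dichotomy, average distortion, sparsest cut

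## 1. Introduction

Suppose that we must shrink the distances of an $n$-point metric until every five points embed isometrically into $\ell_1$. How much has to be lost? Bourgain's theorem [4] puts the entire space into $\ell_1$ at the cost of a factor $O(\log n)$. We ask whether the local requirement can be met more cheaply than the global one.

The question comes from Arora, Lovász, Newman, Rabani, Rabinovich, and Vempala [2]. They studied *baseline* classes, which are cones of metrics that can stand in for $\ell_1$ in relaxations of cut problems. The class $\mathcal M_5$ of pentagonal metrics is a basic example. Mendel and Naor [16] proved their conjecture that every nonuniversal baseline class forces distortion $\Omega(\log^\alpha n)$ for some $\alpha>0$. The authors of [2] asked whether $\alpha$ can be smaller than $1$. They also asked which metrics are extremal for $\mathcal M_5$, as expanders are for $\ell_1$ and for negative type. Versions of the first question appear as [15, Question 2] and [17, Question 10].

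To our knowledge, no $o(\log n)$ upper bound valid for all $n$-point metrics was known for any nonuniversal class, even for average distortion. We prove such bounds for $\mathcal M_5$, for two relaxed notions of distortion. Put
$$\gamma=(\log\log n)^{1/200}.$$

Our main result (Theorem 3.1) is that, for large $n$, every $n$-point metric $d$ dominates a pentagonal metric $\rho$ with the following property. For every $\Delta>0$, each set of $\rho$-diameter at most $\gamma\Delta/\log n$ is a union of at most $n^{1/\gamma}$ sets of $d$-diameter at most $\Delta$. If $d$ is an expander metric and $\rho$ must be of negative type, then $n^{1-o(1)}$ sets are needed.

We deduce (Theorem 3.4) that the average distortion into $\mathcal M_5$ is $O(\log n/\gamma)$, for every metric and every probability measure on its points. Thus no family of spaces plays the role for $\mathcal M_5$ that expanders play for $\ell_1$, namely forcing logarithmic contraction of the average distance. In the dual language (Corollary 3.5), on every sparsest cut instance with product demands, the pentagonal inequalities improve the Leighton–Rao bound [12] by a factor of only $o(\log n)$.

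These results fall short of answering the question of [2] for bi-Lipschitz distortion. That would require lists of size one and a saving of a power of $\log n$.

The construction starts from a Lipschitz map $f$ into Euclidean space. We measure distances along chains whose steps have $f$-length at most $h$. This gives a metric that is Euclidean below scale $h$. Above that scale we raise it to the power $\theta=\log_2(3/2)$, and a small correction then makes it exactly pentagonal. A pair that needs about $M$ steps ends up at distance about $hM^\theta$.

The difficulty is to choose $f$ so that many steps are needed. We prove (Theorem 4.2) that a random step which has length $h$ under *every* $1$-Lipschitz map into Euclidean space destroys only about $h^2\log n$ units of information about where the chain began, provided $h$ is not too small. This lets us take $M$ close to $h^{-2}$. The resulting gain is roughly $h^{1-2\theta}$, which is unbounded because $\theta>1/2$.

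**Earlier work.** Expanders need distortion $\Omega(\log n)$ in $\ell_1$, in negative type [13], and in each $\ell_p$ with $p<\infty$ [14]. Deza and Maehara [8] showed that $d^\theta$ is pentagonal for every metric $d$. As observed in [2], unweighted expanders are therefore not extremal for $\mathcal M_5$; see also [5]. That argument loses a power of the aspect ratio, so it says nothing about general metrics. Average distortion was introduced in [18]. Our covering condition is a finite version of the regular maps of David and Semmes [6].

We use several known ideas. The localization of Bourgain's embedding by volume growth is as in [1, 10], and the duality with Poincaré inequalities is as in [13]. Encoding a point by a random nearby point is standard in the theory of random partitions [11]. Entropy increments are used to bound Hellinger distances in [3, 9]. Adding samples until they carry little new information is familiar from correlation rounding [19].

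## 2. Preliminaries

Target metrics may assign distance zero to distinct points. Source metrics are assumed not to, which loses no generality. Balls $B(x,r)$ are closed, $|\cdot|$ is the Euclidean norm, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants whose values may change.

For points $p_1,p_2,q_1,q_2,q_3$, not necessarily distinct, the *slack* of a metric $\rho$ is
$$s(\rho)=\sum_{i,j}\rho(p_i,q_j)-\rho(p_1,p_2)-\sum_{j<j'}\rho(q_j,q_{j'}).$$
The metric is *pentagonal*, written $\rho\in\mathcal M_5$, if the slack is always nonnegative. This class is closed under nonnegative combinations and under pullback by arbitrary maps. It contains all $\ell_1$ metrics, and hence all Euclidean metrics, but not the path metric of $K_{2,3}$. For these facts and the equivalence with five-point $\ell_1$-embeddability, see [7].

**Definition 2.1.** *Let $\rho\le d$ be metrics on a finite set $X$.*

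1. *$\rho$ has distortion $D$ with lists of size $k$ if, for every $\Delta>0$, each set of $\rho$-diameter at most $\Delta/D$ is a union of at most $k$ sets of $d$-diameter at most $\Delta$.*
2. *$\rho$ has average distortion $D$ with respect to a probability measure $\mu$ if $\mathbb E\rho(x,y)\ge \mathbb E d(x,y)/D$, where $x,y$ are independent with law $\mu$.*

For $k=1$ the first condition says exactly that $d/D\le\rho\le d$.

We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy. *Gibbs' inequality* states that $H(A\mid B)\le-\mathbb E\log r(A\mid B)$ whenever each $r(\cdot\mid b)$ is a probability distribution. We also use the following fact. If $A$ and $A''$ are independent given $(\omega,A')$, then
$$I(A;\omega\mid A'')\le I(A;\omega\mid A')+I(A';\omega\mid A'').\tag{1}$$
Indeed, the left side is at most $I(A';\omega\mid A'')+I(A;\omega\mid A',A'')$, and the last term is at most $H(A\mid A')-H(A\mid\omega,A')$.

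## 3. Embedding into pentagonal metrics

### 3.1. Upper bounds—Distortion with short lists

**Theorem 3.1.** *Let $n$ be sufficiently large. For every $n$-point metric space $(X,d)$ there is a pentagonal metric $\rho\le d$ that has distortion $\log n/\gamma$ with lists of size $n^{1/\gamma}$.*

The proof combines two lemmas. The first is a routine variant of Bourgain's embedding, proved in the appendix. It handles places where balls grow slowly. The second, proved in sections 4 and 5, handles a single scale with no assumption on growth.

**Lemma 3.2.** *Let $\mu$ be a probability measure on $X$ and let $m\ge1$ be an integer. There is a $1$-Lipschitz map $F:X\to\ell_2$ with the following property. Let $r=d(x,y)>0$ and $V\ge0$, and suppose that both $u=x$ and $u=y$ satisfy*
$$\mu(B(u,r/8))\ge2^{-m},\qquad \mu(B(u,r/4))\le2^V\mu(B(u,r/8)).$$
*Then $|F(x)-F(y)|\ge cr/\sqrt{m(V+2)}$.*

**Lemma 3.3.** *Let $n=|X|$ be sufficiently large and let $\Delta>0$. There is a pentagonal metric $\rho_\Delta\le C\min\{d,\Delta\}$ on $X$ with the following property. For every $x$, any subset of*
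$$\{y:\ \rho_\Delta(x,y)<\gamma^6\Delta/\log n\}$$
*whose pairwise $d$-distances exceed $\Delta/2$ has fewer than $n^{1/\gamma^2}$ points.*

*Proof of Theorem 3.1.* Let $F$ be given by Lemma 3.2 for the uniform measure and $m=\lceil\log_2n\rceil$. Taking $V=m$ in that lemma shows that
$$|F(x)-F(y)|\ge c\,d(x,y)/\log n\quad\text{for all }x,y.\tag{2}$$

Now set $V=\gamma^{-4}\log_2n$. For $j\in\mathbb Z$, call $x$ *$j$-heavy* if $|B(x,2^{j-1})|>2^V|B(x,2^{j-3})|$. If $2^j<d(x,y)\le2^{j+1}$ and neither point is $j$-heavy, the lemma gives
$$|F(x)-F(y)|\ge c\gamma^2\,2^j/\log n.\tag{3}$$

Let $H_j$ be the set of $j$-heavy points, and put
$$w_j(u)=\max\{0,\,1-2^{4-j}d(u,H_j)\},$$
with $w_j=0$ if $H_j$ is empty. If $w_j(u)>0$, comparison with a nearby heavy point gives $|B(u,2^j)|>2^V|B(u,2^{j-4})|$. The product of the ratios $|B(u,2^j)|/|B(u,2^{j-4})|$ over all $j$ is $n^4$. Hence each $u$ has $w_j(u)>0$ for at most $4\gamma^4$ values of $j$.

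Fix $o\in X$ and let $U$ be uniform in $[0,1]$. Let $\pi_j(x)=x$ if $U<w_j(x)$, and $\pi_j(x)=o$ otherwise. Define
$$\rho'_j(x,y)=\mathbb E\,\rho_{2^j}(\pi_j(x),\pi_j(y))+2^j|w_j(x)-w_j(y)|.$$
This metric is pentagonal. It vanishes when $w_j(x)=w_j(y)=0$, and
$$\rho'_j(x,y)\le Cd(x,y)+C2^j|w_j(x)-w_j(y)|=O(d(x,y)).$$
So for a small absolute constant $c_0$, the pentagonal metric
$$\rho(x,y)=c_0\Big(|F(x)-F(y)|+\gamma^{-4}\sum_j\rho'_j(x,y)\Big)$$
satisfies $\rho\le d$.

We claim that a set $S$ of $d$-diameter at most $2^{j+1}$ and $\rho$-diameter at most $2\gamma2^j/\log n$ is a union of at most $n^{1/\gamma^2}$ sets of $d$-diameter at most $2^j$. We may assume that two points of $S$ are at distance greater than $2^j$. By (3), for large $n$ one of them, say $x$, is $j$-heavy, so $w_j(x)=1$. Every $y\in S$ has $\rho'_j(x,y)=O(\gamma^52^j/\log n)$. This forces $w_j(y)\ge1/2$, and therefore
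$$\rho_{2^j}(x,y)\le2\rho'_j(x,y)<\gamma^62^j/\log n.$$
By Lemma 3.3, a maximal subset of $S$ with pairwise distances above $2^{j-1}$ has fewer than $n^{1/\gamma^2}$ points. The balls of radius $2^{j-1}$ around these points cover $S$, which proves the claim.

Finally, let $S$ have $\rho$-diameter at most $\gamma\Delta/\log n$. By (2), its $d$-diameter is $O(\gamma\Delta)$. Apply the claim repeatedly with decreasing $j$, ending at $j=\lfloor\log_2\Delta\rfloor$. There are $O(\log\gamma)$ rounds, so the number of pieces is at most $n^{O(\log\gamma)/\gamma^2}\le n^{1/\gamma}$. ∎

### 3.2. Upper bounds—Average distortion and sparsest cut

**Theorem 3.4.** *For every $n$-point metric space $(X,d)$ with $n\ge3$, and every probability measure $\mu$ on $X$, some pentagonal metric $\rho\le d$ has average distortion $O(\log n/\gamma)$ with respect to $\mu$.*

*Proof.* By (2) we may assume that $n$ is large. Let $a=\mathbb Ed(x,y)$, which we may assume is positive. If some $1$-Lipschitz function $u:X\to\mathbb R$ has $\mathbb E|u(x)-u(y)|\ge a/100$, we are done. Otherwise, consider the functions $d(\cdot,w)$. Each has mean at least $a/2$ and mean deviation at most $a/100$. Markov's inequality gives $\Pr[d(x,y)<a/4]\le1/25$.

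Put $\Delta=a/32$ and $T=\{y:\mu(B(y,\Delta))\ge n^{-2/\gamma}\}$.

Suppose $\mu(T)\ge1/2$. With probability at least $1/5$, both $x$ and $y$ lie in $T$ and $d(x,y)\ge a/4$. Lemma 3.2 with $m=V=\lceil(2/\gamma)\log_2n\rceil$ gives $|F(x)-F(y)|\ge c\gamma a/\log n$ for all such pairs.

Suppose $\mu(T)<1/2$, and take $\rho$ from Theorem 3.1. A $\rho$-ball of radius $\gamma\Delta/(2\log n)$ is a union of at most $n^{1/\gamma}$ sets of $d$-diameter at most $\Delta$. Each of these sets either lies in $T$ or has measure below $n^{-2/\gamma}$. So the ball has measure at most $1/2+n^{-1/\gamma}\le2/3$. It follows that $\mathbb E\rho(x,y)\ge\gamma\Delta/(6\log n)$. ∎

Given nonnegative capacities $w(x,y)$, a probability measure $\mu$ that is not a point mass, and a class $\mathcal C$ of metrics, let
$$z(\mathcal C)=\inf_{\rho\in\mathcal C}\frac{\sum_{x,y}w(x,y)\rho(x,y)}{\sum_{x,y}\mu(x)\mu(y)\rho(x,y)}.$$
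Then $z(\ell_1)$ is the value of the sparsest cut with product demands. For the class MET of all metrics, $z(\mathrm{MET})$ is the Leighton–Rao relaxation.

**Corollary 3.5.** *Every such instance on $n\ge3$ points satisfies $z(\mathcal M_5)\le O(\log n/\gamma)\,z(\mathrm{MET})$. In particular, whenever the Leighton–Rao relaxation has gap $\Omega(\log n)$, the pentagonal relaxation has gap $\Omega(\gamma)$.*

*Proof.* Apply Theorem 3.4 to an optimal metric. ∎

*Remark 3.1.* Both theorems fail if $\mathcal M_5$ is replaced by $\ell_1$ or by negative type. Let $d$ be the metric of a bounded degree expander. Any such $\rho\le d$ has average value $O(1)$ under the uniform measure [13], so some set of $\rho$-diameter $O(1)$ contains $n/2$ points. Sets of $d$-diameter $o(\log n)$ have $n^{o(1)}$ points. Distortion $o(\log n)$ therefore requires lists of size $n^{1-o(1)}$.

## 4. A single scale

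Lemma 3.3 rests on a geometric statement and an information-theoretic one. We state both, deduce the lemma, and then prove them. Recall that $\theta=\log_2(3/2)>0.584$.

**Lemma 4.1.** *Let $Y$ be finite and let $f:Y\to\ell_2$. Let $\sigma$ be a metric on $Y$ such that $\min\{\sigma(x,y),1\}=\min\{|f(x)-f(y)|,1\}$ for all $x,y$. For a standard Gaussian vector $g$, put*
$$\tau(x,y)=\mathbb E\min\{1,\,50|\langle g,f(x)-f(y)\rangle|\}.$$
*Then $\min\{\sigma,\sigma^\theta\}+5\tau$ is pentagonal.*

**Theorem 4.2.** *Let $L$ be sufficiently large, let $\varepsilon=(\log L)^{-1/2}$, and let $(Y,d)$ be a metric space with $2\le|Y|\le e^L$. Let $\omega=(x_0,\dots,x_N)$, $N\ge1$, be a random sequence in $Y$ such that*
$$\mathbb E|f(x_{t+1})-f(x_t)|^2\le\varepsilon\tag{4}$$
*for every $t<N$ and every $1$-Lipschitz $f:Y\to\ell_2$. Given $\omega$, choose $z\in Y$ with probability proportional to $e^{-d(x_0,z)}$. Then*
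$$I(z;\omega\mid x_N)\le40N\varepsilon L.$$

The sequence need not be Markov or stationary.

*Proof of Lemma 3.3.* Set
$$L=3\log n,\quad\varepsilon=(\log L)^{-1/2},\quad h=\sqrt\varepsilon,\quad M=\lceil\gamma^{97}\rceil,\quad k=n^{1/\gamma^2}.$$
Then $\gamma^{-100}/2\le\varepsilon\le\gamma^{-100}$. Rescale $d$ so that $\Delta=8L$. Embed $X$ isometrically in $\ell_\infty^n$, and form $Y$ by adding the points that divide each segment between two points of $X$ into $M$ equal parts. Then $|Y|\le n^3=e^L$.

*Choosing the map.* Let $\mathcal P$ be the set of laws of sequences $(x_0,\dots,x_M)$ in $Y$ that satisfy
$$\Pr[x_0\in B(w,\Delta/4),\ x_M=x]\le\frac1k\Pr[x_M=x]\quad\text{for all }w,x\in Y.\tag{5}$$
We claim that some $1$-Lipschitz $f:Y\to\ell_2$ satisfies
$$\mathbb E_P\sum_{t<M}|f(x_{t+1})-f(x_t)|^2>M\varepsilon\quad\text{for all }P\in\mathcal P.\tag{6}$$

Suppose not. Then $\mathcal P$ is nonempty. It is compact and convex, and so is the set of squared distance matrices of $1$-Lipschitz maps. By the minimax theorem, a single $P\in\mathcal P$ makes the left side of (6) at most $M\varepsilon$ for every $1$-Lipschitz $f$.

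Sample a sequence from $P$. Delay its start by an independent uniform number of steps in $\{0,\dots,M-1\}$, and let it rest at its last point until time $N=2M$. A given step of the new sequence is a given step of the old one with probability at most $1/M$. So the new sequence satisfies (4), and it has the same endpoints. Theorem 4.2 gives
$$I(z;x_0\mid x_N)\le80M\varepsilon L=O(L/\gamma^3).$$

On the other hand, the event $d(z,x_0)\le\Delta/4$ has probability at least $1-e^Le^{-2L}\ge1/2$. If $z$ and $x_0$ were independent given $x_N$, then by (5) it would have probability at most $1/k$. Data processing gives
$$I(z;x_0\mid x_N)\ge\tfrac12\log k-\log2=\Omega(L/\gamma^2).$$
For large $n$ this is a contradiction, so (6) holds for some $f$.

*Defining the metric.* A *short chain* is a sequence in $Y$ in which each step changes $f$ by at most $h$. Its length is the sum of these changes. Let $\lambda(x,y)$ be the least length of a short chain from $x$ to $y$, or $\infty$ if there is none. Put
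$$\sigma=\min\{M/2,\ \lambda/h\}.$$
Lemma 4.1 applies to $\sigma$ and $f/h$, so
$$\rho_\Delta=h\big(\min\{\sigma,\sigma^\theta\}+5\tau\big)$$
is pentagonal.

For $x,y\in X$ we have $h\sigma(x,y)\le d(x,y)$. This is trivial if $d(x,y)>Mh$, and otherwise the subdivided segment is a short chain. Also $h\tau\le50d$ and $\rho_\Delta\le h(M+5)\le\Delta$. Thus $\rho_\Delta\le C\min\{d,\Delta\}$ on $X$.

Since $97\theta>56.6$, for large $n$ we have
$$h(M/2)^\theta\ge24\gamma^6=\gamma^6\Delta/\log n.$$
So if $\rho_\Delta(x,y)<\gamma^6\Delta/\log n$, then a short chain of length below $Mh/2$ joins $y$ to $x$. Take such a chain with the fewest steps. Any two consecutive steps have total length above $h$, since otherwise they could be merged. Hence it has at most $M$ steps. Pad it to exactly $M$ steps by repeating $x$.

Suppose that at least $k$ such points $y$ had pairwise distances above $\Delta/2$. The uniform law on their chains would satisfy (5). Each of these chains has sum of squared increments at most $Mh^2=M\varepsilon$, contrary to (6). ∎

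*Proof of Lemma 4.1.* Let $\rho=\min\{\sigma,\sigma^\theta\}$. It is a concave transform of a metric, hence a metric. Fix $p_1,p_2,q_1,q_2,q_3$, labeled so that $m=\rho(p_1,q_1)$ is the smallest of the six values $\rho(p_i,q_j)$. Write
$$\begin{aligned}s(\rho)=m&+[\rho(p_1,q_2)-\rho(q_1,q_2)]+[\rho(p_1,q_3)-\rho(q_1,q_3)]\\&+[\rho(p_2,q_1)-\rho(p_2,p_1)]+[\rho(p_2,q_2)+\rho(p_2,q_3)-\rho(q_2,q_3)].\end{aligned}$$
The triangle inequality gives $s(\rho)\ge-2m$. Also $s(\tau)\ge0$, because $\tau$ is an $\ell_1$ metric by (7) below.

Suppose first that $m\ge1$. This case is essentially the theorem of [8]. For $a\ge b\ge0$ we have $(a+b)^\theta\le a^\theta+b^\theta/2$, by convexity of $u\mapsto(1+u^{1/\theta})^\theta$ on $[0,1]$. Here $\rho=\sigma^\theta$ on the pairs $(p_i,q_j)$, and $\rho\le\sigma^\theta$ on the others. So each of the first three brackets is at least $-m/2$, and the last is at least $m/2$. Thus $s(\rho)\ge0$.

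If the five images under $f$ have diameter below $1$, then $\rho$ is Euclidean on the five points, and again $s(\rho)\ge0$.

It remains to show that $s(\tau)\ge2m/5$ when $0<m<1$ and the images have diameter at least $1$. In this case $|f(p_i)-f(q_j)|\ge m$ for all $i,j$. Put $u=50\langle g,f\rangle$, and note that
$$\min\{1,|a-b|\}=\frac12\int_{\mathbb R}\big|\mathbf 1_{[r,r+1]}(a)-\mathbf 1_{[r,r+1]}(b)\big|\,dr.\tag{7}$$
Give each $q_j$ charge $+1$ and each $p_i$ charge $-1$. A cut with total charge $\beta$ on one side has slack $\beta(\beta-1)$. This is always nonnegative, and it is at least $2$ when $\beta<0$.

For a fixed vector $v$, $\Pr[|\langle g,v\rangle|<|v|/10]\le0.08$. Apply this to a diametral pair and to the six pairs $(p_i,q_j)$. With probability at least $2/5$, the five values of $u$ span an interval of length at least $5$, and $|u(p_i)-u(q_j)|\ge m$ for all $i,j$. It suffices to show that, on this event, $[r,r+1]$ has negative charge for a set of $r$ of measure at least $m$.

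Order the five points by $u$. Some gap exceeds $1$. It splits them into two nonempty groups, and no unit interval meets both. The total charge is $1$, so one group has charge at most $0$. Some initial or final segment of that group has negative charge: if no initial segment does, then the group has charge $0$ and ends in a $p_i$. After a reflection, assume that an initial segment has negative charge.

Take the shortest initial segment of minimum charge. It ends with some $p_i$, at a position $a$, and each of its nonempty final parts has negative charge. The next point to the right, if there is one, is a $q_j$ or belongs to the other group. It therefore lies at distance at least $m$ from $a$. Every unit interval with right endpoint in $[a,a+m)$ thus has negative charge. ∎

## 5. Conservation of information along short steps

In this section we prove Theorem 4.2. We describe each $x_t$ by a tuple $W_t$ of random nearby points, chosen so that no comparable tuple adds much information. We then show that the entries carrying most of the information remain valid samples for $x_{t+1}$. Hence $W_{t+1}$ knows nearly everything that $W_t$ knows about the chain.

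### 5.1. Samples and smoothing

For a probability measure $\nu$ on unordered pairs of distinct points of $Y$, write
$$\mathcal E_\nu(f)=\sum_{\{x,y\}}\nu(\{x,y\})\frac{|f(x)-f(y)|^2}{d(x,y)^2}.$$
The maximum of $\mathcal E_\nu(f)$ over $\nu$ is the squared Lipschitz constant of $f$. Apply the minimax theorem to the measures $\nu$ and the squared Euclidean distance matrices whose entries sum to $1$. By (4), for each $t<N$ there is a measure $\nu_t$ such that
$$\mathbb E|f(x_{t+1})-f(x_t)|^2\le\varepsilon\,\mathcal E_{\nu_t}(f)\quad\text{for all }f:Y\to\ell_2.\tag{8}$$
Choose $\nu_N$ arbitrarily.

Let $\mu_t$ be the law of $x_t$. We may assume that every $\mu_t$ has full support. To arrange this before choosing the $\nu_t$, replace $\omega$ with small probability by a constant sequence at a uniform point. This preserves (4), and the conclusion is continuous in the law of $\omega$.

Add a blank symbol and let $\Sigma=Y\cup\{*\}$. Define
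$$p(*\mid x)=\frac12,\qquad p(z\mid x)=\frac{e^{-d(x,z)}}{2\sum_{y\in Y}e^{-d(x,y)}}\quad(z\in Y).$$
For $z\in\Sigma$, the *cost* $\varphi(x,z)=-\log p(z\mid x)$ is $2$-Lipschitz in $x$. For $W=(z_1,\dots,z_K)\in\Sigma^K$ put $\varphi(x,W)=\sum_i\varphi(x,z_i)$.

A *channel* $q$ assigns to each $x\in Y$ a distribution $q(\cdot\mid x)$ on $\Sigma^K$. With $x\sim\mu$ and $W\sim q(\cdot\mid x)$, its *divergence* is
$$\mathrm{Div}_\mu(q)=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x)\,\|\,p(\cdot\mid x)^{\otimes K}\big)=\mathbb E\varphi(x,W)-H(W\mid x)\ge0.$$
We write $\sqrt q$ for the map that sends $x$ to the unit vector $(\sqrt{q(W\mid x)})_W$. The next lemma is a standard heat flow computation, given in the appendix.

**Lemma 5.1.** *Let $\mu$ have full support and let $\nu$ be as above. There are Markov kernels $P_s$, $s\ge0$, that preserve $\mu$ and have the following properties.*

1. *If $x\sim\mu$ and $x'\sim P_s(x,\cdot)$, then $\mathbb Ed(x,x')\le\sqrt{sL}$.*
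2. *For every channel $q$ into $\Sigma^K$, the channels $q_s(\cdot\mid x)=\sum_{x'}P_s(x,x')q(\cdot\mid x')$ satisfy*
$$\mathrm{Div}_\mu(q_s)+3\int_0^s\mathcal E_\nu(\sqrt{q_u})\,du\le\mathrm{Div}_\mu(q)+4K^2s.$$

### 5.2. The tuples

Put $K_j=2^j$ and $\kappa_j=2^{j^2+3j}$, so that $\kappa_{j+1}=16K_j^2\kappa_j$. Let $\Psi_t(j)$ be the maximum of $I(W;x)$, with $x\sim\mu_t$, over all channels into $\Sigma^{K_j}$ of divergence at most $\kappa_j$. It lies in $[0,L]$. It is nondecreasing in $j$, since appending independent samples from $p$ does not change the divergence.

By the pigeonhole principle, there is a $j$ with $0\le j<\lfloor\frac12\sqrt{\log L}\rfloor$ for which the increments $g_t=\Psi_t(j+1)-\Psi_t(j)$ satisfy
$$\sum_{t=0}^Ng_t\le3(N+1)\varepsilon L.\tag{9}$$
Fix this $j$, and write $K=K_j$ and $\kappa=\kappa_j$. Then $K\le\kappa$. For large $L$ we have $K^2\kappa\le L^{1/4}$, and hence
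$$11K^2\kappa+2K\sqrt{\kappa L}\le\varepsilon L.\tag{10}$$

Fix $t$. Let $q$ attain $\Psi_t(j)$, let $x'\sim\mu_t$, and let $W=(z_1,\dots,z_K)\sim q(\cdot\mid x')$. We weight each entry by the information it carries. Using the marginal law of $W$, define
$$h_i=-\log\Pr[z_i\mid z_1,\dots,z_{i-1}],\qquad a_i=h_i-\varphi(x',z_i),\qquad b_i=a_i^+\min\Big\{1,\frac{L}{\sum_la_l^+}\Big\}.$$
Here $a^+$ and $a^-$ denote the positive and negative parts, and the minimum is $1$ if the sum vanishes. Thus $\sum_ib_i\le L$. The truncation loses little:
$$\mathbb E\sum_i(a_i^+-b_i)\le\mathbb E\Big(\sum_ia_i-L\Big)^++\mathbb E\sum_ia_i^-\le1+\kappa+2K.\tag{11}$$

To check the last inequality, note first that $\sum_ia_i\ge L+u$ implies
$$\Pr[x',W]\le\Pr[W]\le e^{-L-u}p^{\otimes K}(W\mid x').$$
Summing over $x'$ and $W$ shows that this event has probability at most $e^{-u}$. So the first expectation is at most $1$. Next, with $r_i=\Pr[z_i\mid x',z_{<i}]$, we have
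$$-a_i=\log\frac{\Pr[z_i\mid z_{<i}]}{r_i}+\log\frac{r_i}{p(z_i\mid x')}.$$
Any two distributions $r,r'$ satisfy $\mathbb E_r(\log(r'/r))^+\le1$. So the positive part of the first term has mean at most $1$. The positive part of the second has mean at most $1$ plus the mean of the term itself. By the chain rule, these last means sum to $\mathrm{Div}_{\mu_t}(q)\le\kappa$. This proves (11).

Given $(x',W)$, let $Z=z_i$ with probability $b_i/L$, and let $Z=*$ with the remaining probability. Let $\bar q$ be the resulting channel from $x'$ to $Z$. Compare the pair consisting of $W$ and the selected index with a sample from $p^{\otimes K}$ and a uniform index in $\{0,\dots,K\}$, where index $0$ selects the blank. The average relative entropy is at most $\kappa+\log(K+1)$. In the comparison experiment, the law of the selected symbol is at most $2p(\cdot\mid x')$ pointwise. Data processing therefore gives
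$$\mathrm{Div}_{\mu_t}(\bar q)\le\kappa+\log(2K+2)\le3\kappa.$$
By Lemma 5.1, applied with $\mu_t$ and $\nu_t$ to the one-symbol channel $\bar q$, there is an $s\in[0,\kappa]$ such that
$$\mathcal E_{\nu_t}(\sqrt{\bar q_s})\le3.\tag{12}$$

We now attach the tuple to the chain. Given $\omega$, draw $x'\sim P_s(x_t,\cdot)$ and then $W_t\sim q(\cdot\mid x')$. The pair $(x',W_t)$ has the law considered above. Do this for every $t$, so that $z,W_0,\dots,W_N$ are independent given $\omega$.

For any random $U\in\Sigma^K$, define its *excess* at time $t$ by
$$\mathrm{ex}_t(U)=\mathbb E\varphi(x_t,U)-H(U\mid\omega).$$
This is the sum of two nonnegative terms: the divergence of the channel from $x_t$ to $U$, and $I(U;\omega\mid x_t)$. The second term vanishes for $W_t$, so Lemma 5.1 gives
$$\mathrm{ex}_t(W_t)\le\kappa+4K^2\kappa\le5K^2\kappa.\tag{13}$$

For $t<N$, write $W_t=(z_1,\dots,z_K)$ and let
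$$S_t=\{i:\ |\varphi(x_{t+1},z_i)-\varphi(x_t,z_i)|\ge2\}.$$
Let $W'_t$ be obtained from $W_t$ by replacing the entries in $S_t$ with blanks.

### 5.3. One step of the chain

The theorem follows from three claims.

**Claim 5.2.** *Suppose $\mathrm{ex}_t(U)\le9K^2\kappa$, and $W_t$ is independent of $(U,\omega)$ given $x_t$. Then $I(U;\omega\mid W_t)\le g_t+\varepsilon L$.*

**Claim 5.3.** $\mathrm{ex}_{t+1}(W'_t)\le9K^2\kappa$.

**Claim 5.4.** $I(W_t;\omega\mid W'_t)\le26\varepsilon L$.

*Proof of Theorem 4.2.* The tuple $(z,*,\dots,*)$ has excess $K\log2$ at time $0$. So Claim 5.2 gives $I(z;\omega\mid W_0)\le g_0+\varepsilon L$. Two applications of (1), followed by the three claims, give
$$\begin{aligned}I(z;\omega\mid W_{t+1})&\le I(z;\omega\mid W_t)+I(W_t;\omega\mid W'_t)+I(W'_t;\omega\mid W_{t+1})\\&\le I(z;\omega\mid W_t)+27\varepsilon L+g_{t+1}.\end{aligned}$$
Since $I(W_N;\omega\mid x_N)=0$, one more application of (1), together with (9), yields
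$$I(z;\omega\mid x_N)\le(1+27N+3(N+1))\varepsilon L\le40N\varepsilon L.\qquad∎$$

*Proof of Claim 5.2.* The tuples $U$ and $W_t$ are independent given $x_t$, so their divergences add. Their concatenation has length $K_{j+1}$ and divergence at most $14K^2\kappa\le\kappa_{j+1}$. Hence $I(U,W_t;x_t)\le\Psi_t(j+1)$.

By Gibbs' inequality and Lemma 5.1,
$$\begin{aligned}I(W_t;x_t)&\ge H(W_t)-\mathbb E\varphi(x_t,W_t)\\&\ge H(W_t)-\mathbb E\varphi(x',W_t)-2K\sqrt{\kappa L}\ \ge\ \Psi_t(j)-\kappa-2K\sqrt{\kappa L}.\end{aligned}$$
Subtracting gives $I(U;x_t\mid W_t)\le g_t+\kappa+2K\sqrt{\kappa L}$. Also
$$I(U;\omega\mid x_t,W_t)=I(U;\omega\mid x_t)\le9K^2\kappa.$$
Add these two bounds and use (10). ∎

In the remaining proofs we write $W,W',S$ for $W_t,W'_t,S_t$, and put $R=\mathbb E\sum_{i\in S}\varphi(x_t,z_i)$. We have $H(S)\le K$. Since a blank costs $\log2$, we also have
$$\mathbb E\varphi(x_t,W')\le\mathbb E\varphi(x_t,W)-R+K.\tag{14}$$

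*Proof of Claim 5.3.* Encode $S$, and then encode the erased entries using $p(\cdot\mid x_t)$. Gibbs' inequality gives $H(W\mid\omega)\le H(W'\mid\omega)+K+R$. By the definition of $S$, $\varphi(x_{t+1},W')\le\varphi(x_t,W')+2K$. Combining these with (13) and (14),
$$\mathrm{ex}_{t+1}(W')\le\mathrm{ex}_t(W)+4K\le9K^2\kappa.\qquad∎$$

*Proof of Claim 5.4.* Given $S$ and $W'$, the product $\prod_{i\in S}\Pr[z_i\mid z_{<i}]$ is a probability distribution on the ways of filling the erased positions. (On prefixes of probability zero, choose the conditional laws arbitrarily.) Therefore
$$H(W\mid W')\le K+\mathbb E\sum_{i\in S}h_i.$$
In the other direction, (13), (14), and Gibbs' inequality give
$$H(W\mid W',\omega)\ge H(W\mid\omega)-H(W'\mid\omega)\ge R-K-5K^2\kappa.$$
Subtract, and replace $x_t$ by $x'$ in $R$, which changes it by at most $2K\sqrt{\kappa L}$. Using (11) and then (10), we obtain
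$$I(W;\omega\mid W')\le\mathbb E\sum_{i\in S}a_i+7K^2\kappa+2K\sqrt{\kappa L}\le\mathbb E\sum_{i\in S}b_i+\varepsilon L.$$

Draw $Z$ from $(x',W)$ as in section 5.2. The cost of a blank never changes, so
$$\mathbb E\sum_{i\in S}b_i=L\cdot\Pr\big[\,|\varphi(x_{t+1},Z)-\varphi(x_t,Z)|\ge2\,\big].$$
It remains to bound this probability by $25\varepsilon$.

Let $(e_l)_{l\in\mathbb Z}$ be orthonormal. For $u\in[l,l+1]$ put
$$\psi(u)=\cos\frac{\pi(u-l)}2\,e_l+\sin\frac{\pi(u-l)}2\,e_{l+1}.$$
This is a $(\pi/2)$-Lipschitz curve of unit vectors, and $\psi(u)\perp\psi(v)$ whenever $|u-v|\ge2$. Define
$$f(x)=\Big(\sqrt{\bar q_s(v\mid x)}\ \psi(\varphi(x,v))\Big)_{v\in\Sigma}.$$
Then $|f(x)-f(y)|\le|\sqrt{\bar q_s}(x)-\sqrt{\bar q_s}(y)|+\pi d(x,y)$. By (12), $\mathcal E_{\nu_t}(f)\le(\sqrt3+\pi)^2\le25$. Orthogonality gives
$$|f(x)-f(y)|^2\ge\sum_{v:\ |\varphi(x,v)-\varphi(y,v)|\ge2}\bar q_s(v\mid x).$$
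Given $\omega$, the symbol $Z$ has law $\bar q_s(\cdot\mid x_t)$. So the probability in question is at most $\mathbb E|f(x_t)-f(x_{t+1})|^2$, which is at most $25\varepsilon$ by (8). ∎

## 6. Concluding remarks

The main problem left open is to remove the lists from Theorem 3.1. Theorem 4.2 says that the end of a short chain nearly determines the region where it began. It does not say that this region is close to the end. For example, it gives nothing when the chains follow a fixed matching between distant points.

The exponent $1/200$ was not optimized. However, our argument cannot save more than a power of $\log\log n$. The tuples in section 5 must have fewer than $\log n$ entries, so their length can be doubled only $O(\log\log n)$ times.

The proof needs $\theta>1/2$. For $7$-gonal metrics the exponent of [8] is $\log_2(4/3)<1/2$, and we obtain no saving. It would be interesting to know whether every fixed $k$-gonal class admits sublogarithmic average distortion.

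## Appendix

*Proof of Lemma 3.2.* For $0\le i\le m$, form a random set $A_i$ by including each point $u$ independently with probability $1-e^{-2^i\mu(u)}$. Then $A_i$ misses a set $B$ with probability $e^{-2^i\mu(B)}$. Let
$$F(x)=(m+1)^{-1/2}\big(d(x,A_i)\big)_{i=0}^m,$$
viewed as a vector in $L_2$, with the convention $d(x,\emptyset)=0$. This map is $1$-Lipschitz.

Let $v(t)=\min\{\mu(B(x,t)),\mu(B(y,t))\}$. By hypothesis, $v(r/8)\ge2^{-m}$ and $v(r/4)\le2^Vv(r/8)$. So the monotone function $\lceil\log_2(1/v(t))\rceil$ takes at most $V+2$ values on $[r/8,r/4]$, all in $\{0,\dots,m\}$. It therefore equals a constant $i$ on some interval $[a,b]$ with $b-a\ge r/(16(V+2))$.

After exchanging $x$ and $y$ if necessary, $\mu(B(x,b))<2^{1-i}$ and $\mu(B(y,a))\ge2^{-i}$. These balls are disjoint. With probability at least $e^{-2}(1-e^{-1})$, the set $A_i$ misses the first and meets the second. In that case $d(x,A_i)-d(y,A_i)\ge b-a$, and the bound follows. ∎

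*Proof of Lemma 5.1.* Let $P_s$ be the continuous-time Markov chain that jumps from $x$ to $y$ at rate $\nu(\{x,y\})/(\mu(x)d(x,y)^2)$. It is reversible with respect to $\mu$. Writing $\mathcal E_\nu(\cdot,\cdot)$ for the bilinear form associated with $\mathcal E_\nu$, we have
$$\frac{d}{ds}\sum_x\mu(x)u(x)(P_sv)(x)=-\mathcal E_\nu(u,P_sv).$$

Let $x\sim\mu$ and $W\sim q_s(\cdot\mid x)$, and put $e(s)=\mathcal E_\nu(\sqrt{q_s})$. For $s>0$, each function $q_s(w\mid\cdot)$ is either positive or identically zero on each communicating class. The classes where it is zero contribute nothing below. The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ gives
$$\frac d{ds}H(W\mid x)=\sum_w\mathcal E_\nu\big(q_s(w\mid\cdot),\log q_s(w\mid\cdot)\big)\ge4e(s).\tag{15}$$
Probability vectors satisfy $\|a-b\|_1\le2|\sqrt a-\sqrt b|$. So if $\chi(x,w)$ is $A$-Lipschitz in $x$, the Cauchy–Schwarz inequality gives
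$$\Big|\frac d{ds}\mathbb E\chi(x,W)\Big|\le2A\sqrt{e(s)}.\tag{16}$$

Take $\chi=\varphi$ and $A=2K$. The derivative of $\mathrm{Div}_\mu(q_s)$ is then at most $4K\sqrt{e(s)}-4e(s)\le4K^2-3e(s)$. Integration proves the second assertion.

For the first, let $q$ be the identity channel, so that $W=x'$. Since $H(x'\mid x)\le L$, (15) gives $\int_0^se(u)\,du\le L/4$. Then (16) with $\chi=d$ gives $\mathbb Ed(x,x')\le2\int_0^s\sqrt{e(u)}\,du\le\sqrt{sL}$. ∎

## References

[1] I. Abraham, Y. Bartal, T-H. H. Chan, K. Dhamdhere, A. Gupta, J. Kleinberg, O. Neiman, and A. Slivkins, *Metric embeddings with relaxed guarantees*, in Proc. 46th FOCS, 2005.

[2] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala, *Local versus global properties of metric spaces*, SIAM J. Comput., 41 (2012).

[3] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, *Disorder, entropy and harmonic functions*, Ann. Probab., 43 (2015).

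[4] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel J. Math., 52 (1985).

[5] M. Charikar, K. Makarychev, and Y. Makarychev, *Local global tradeoffs in metric embeddings*, SIAM J. Comput., 39 (2010).

[6] G. David and S. Semmes, *Fractured Fractals and Broken Dreams*, Oxford University Press, 1997.

[7] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[8] M. Deza and H. Maehara, *Metric transforms and Euclidean embeddings*, Trans. Amer. Math. Soc., 317 (1990).

[9] A. Erschler and A. Karlsson, *Homomorphisms to $\mathbb R$ constructed from random walks*, Ann. Inst. Fourier, 60 (2010).

[10] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, *Measured descent: A new embedding method for finite metrics*, Geom. Funct. Anal., 15 (2005).

[11] J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math., 160 (2005).

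[12] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999).

[13] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995).

[14] J. Matoušek, *On embedding expanders into $\ell_p$ spaces*, Israel J. Math., 102 (1997).

[15] M. Mendel, *Metric dichotomies*, arXiv:0710.1994.

[16] M. Mendel and A. Naor, *Metric cotype*, Ann. of Math. (2), 168 (2008).

[17] A. Naor, *Metric dimension reduction: A snapshot of the Ribe program*, arXiv:1809.02376.

[18] Y. Rabinovich, *On average distortion of embedding metrics into the line*, Discrete Comput. Geom., 39 (2008).

[19] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proc. 23rd SODA, 2012.
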